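# An inscribed ellipsoid algorithm for equilibrium problems without monotonicity in Hilbert spaces and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection algorithms for nonmonotone equilibrium problems in Hilbert spaces are usually analysed assuming that the Minty problem is solvable and the bifunction is jointly weakly continuous. The second assumption confines the subgradients to a compact set, and we determine how much speed this yields. We propose a strongly convergent algorithm whose number of iterations is bounded by Gram determinants of that set, which it does not need to know. For unconstrained variational inequalities we prove a matching lower bound against all randomized methods. It holds for every concave modulus of continuity and every symmetric convex range satisfying a mild nondegeneracy condition. For Lipschitz operators with values in an ellipsoid, the optimal complexity is of order $\varepsilon^{-4/(2\alpha+1)}$ if the semi-axes are $i^{-\alpha}$ with $\alpha>1/2$, and of order $\log^2(1/\varepsilon)$ if they are $e^{-i}$.

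## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space with closed unit ball $B$, and $C\subset\mathbb H$ is nonempty, closed and convex. Given $f:C\times\mathbb H\to\mathbb R$ with $f(x,x)=0$ on $C$, the equilibrium problem $EP(f,C)$ asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C.$$
The Minty problem asks for $x^*\in C$ with
$$f(y,x^*)\le 0,\quad\forall y\in C.$$
Their solution sets are written $S_E$ and $S_M$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality $VI(F,C)$.

Several projection methods replace monotonicity by the condition $S_M\neq\emptyset$. Ye and He [1] and Burachik and Díaz Millán [2] treated variational inequalities in $\mathbb R^d$. Strodiot, Vuong and Nguyen [3] and Dinh and Kim [4] treated jointly weakly continuous bifunctions in Hilbert spaces. In the latter setting, Deng, Hu and Fang [5] proved strong convergence of a linesearch method that projects the initial point onto the intersection of all cuts found so far. They studied its speed experimentally.

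The known estimates of speed are of two kinds. Extragradient methods reach residual $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ steps for $\nu$-Hölder operators, in any dimension [6]. Recently, Anagnostides et al. [7] obtained a bound polynomial in $d$ and $\log(1/\varepsilon)$ in $\mathbb R^d$; see also [8]. Bounds of the second kind say nothing in infinite dimension, and neither kind uses weak continuity. Yet joint weak continuity forces the subgradients into a compact set (Lemma 2). This places the problems of [3–5] between the finite-dimensional and the general case.

We determine the complexity across this range. Let $\Gamma(v_1,\dots,v_n)=\det(\langle v_i,v_j\rangle)$, with $\Gamma=1$ for $n=0$. For $V\subset\mathbb H$ put
$$\Phi(V)=\sup\Big\{\log\frac{\Gamma(v_1,\dots,v_n)}{n!}:\ n\ge0,\ v_i\in V\Big\}.$$
We modify the method of [5] by making each cut at the centre of an inscribed ellipsoid. Strong convergence is retained (Theorem 1), and the number of iterations is bounded in terms of $\Phi$ (Theorems 2 and 3).

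The main result, Theorem 4, shows that this bound is optimal. Consider operators $F:\mathbb H\to K$ with modulus of continuity $\omega$ and a Minty solution in $RB$, where $K$ is symmetric and convex. Put
$$\Psi(\varepsilon)=\Phi\Big(\frac{R}{\varepsilon\,\omega^{-1}(\varepsilon)}\,(K\cap\varepsilon B)\Big).\tag{1}$$
Then, up to absolute constant factors in the count and in $\varepsilon$, the number of evaluations needed to find $x$ with $\|F(x)\|\le\varepsilon$ is $1+\Psi(\varepsilon)$. The lower bound requires $K$ to contain a ball of radius of order $\varepsilon$ in a subspace of dimension of order $\log\Psi$. Some condition of this kind is necessary.

Several ingredients have precedents. Proposition 1 adapts the geometric argument behind the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [9]. Our subproblem resembles that of confidence-weighted learning [10], and Gram determinants appear in the analysis of the second-order perceptron [11]. For convex problems, see [12, 13] for methods bridging low and high dimension, and [14] for bounds in general geometries. To our knowledge, no earlier upper or lower bound for nonmonotone problems reflects the compactness of the range.

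Sect. 2 collects preliminary facts. Sect. 3 presents the algorithm, its convergence and its complexity. Sect. 4 proves optimality, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Preliminaries

We write $P_C$ for the metric projection, $d(\cdot,C)$ for the distance to $C$, and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. The operator $x\mapsto\langle u,x\rangle u$ is denoted by $u\otimes u$, and $K_\varepsilon=K\cap\varepsilon B$. A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$.

**Lemma 1** (See [15]) If $p=P_C(x)$ and $y\in C$, then $\|y-p\|^2\le\|y-x\|^2-\|p-x\|^2$. Moreover, $P_C$ is nonexpansive.

We use the assumptions of [5], with the second variable ranging over $\mathbb H$ so that subgradients exist:

- **(A1)** $f(x,\cdot)$ is convex for every $x\in C$;
- **(A2)** $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ in $C$ and $y^k\rightharpoonup y$;
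- **(A3)** $S_M\ne\emptyset$.

For variational inequalities, (A2) may be replaced by

- **(A2′)** $f(x,y)=\langle F(x),y-x\rangle$, where $\|F(x)-F(x')\|\le\omega(\|x-x'\|)$ on $C$ for a modulus $\omega$.

**Lemma 2** Assume (A1) and (A2).

(i) For bounded $D\subset C$, the set $\bigcup_{z\in D}\partial_2f(z,z)$ is relatively compact in norm.

(ii) If $\{x^k\},\{z^k\},\{y^k\}\subset C$ are bounded and $\|x^k-z^k\|\to0$, then $f(x^k,y^k)-f(z^k,y^k)\to0$.

Under (A2′), the set in (i) is bounded and (ii) still holds.

*Proof* By (A2) and weak sequential compactness, $f$ is bounded on bounded sets. Let $z^k\in D$ and $g^k\in\partial_2f(z^k,z^k)$. Since $\|g^k\|\le\sup_{u\in B}f(z^k,z^k+u)$, we may pass to a subsequence with $z^k\rightharpoonup z$ and $g^k\rightharpoonup g$. Then
$$\|g^k-g\|^2\le f(z^k,z^k+g^k-g)-\langle g,g^k-g\rangle\to f(z,z)=0.$$
This proves (i). Part (ii) follows by passing to weakly convergent subsequences. The assertions under (A2′) are immediate. ∎

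**Lemma 3** The quantity $\Phi(tV)$ is nondecreasing in $V$ and in $t>0$. Moreover:

(i) $\Phi(\rho B)\le\rho^2$.

(ii) If $T$ is a compact operator with singular values $s_1\ge s_2\ge\cdots$, then $\Phi(T(B))=\sum_i\log_+(s_i^2/i)$.

(iii) For an orthogonal projection $P$, we have $\Phi(PV)\le\Phi(V)\le\Phi(2PV)+\Phi(2(I-P)V)$.

(iv) If $G$ is the Gram matrix of $v_1,\dots,v_n\in V$, then $\log\det(I+G/(2n))\le1+\Phi(V)$.

*Proof* Monotonicity is clear. Recall that $\Gamma(v_1,\dots,v_n)=\|v_1\wedge\dots\wedge v_n\|^2\le\prod\|v_i\|^2$. Thus (i) follows from $\rho^{2n}/n!\le e^{\rho^2}$.

The $n$th exterior power of $T$ has norm $s_1\cdots s_n$, attained at singular vectors. Since $s_i^2/i$ is nonincreasing, (ii) follows.

The first inequality in (iii) holds because projections do not increase volumes. For the second, substitute $v_i=Pv_i+(I-P)v_i$ in the wedge product. Since $j!(n-j)!\le n!$, each of the $2^n$ resulting terms has squared norm at most $4^{-n}n!\,e^{\Phi(2PV)+\Phi(2(I-P)V)}$. Now use the triangle inequality.

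Finally, expansion in principal minors gives
$$\det\Big(I+\frac G{2n}\Big)\le e^{\Phi(V)}\sum_{j=0}^n\binom nj\frac{j!}{(2n)^j}\le2e^{\Phi(V)}.\qquad∎$$

**Lemma 4** For positive definite matrices $S,S'$ there is a positive definite matrix $M$, their geometric mean, such that
$$(\det M)^2=\det S\det S',\qquad 2M\preceq S+S',\qquad\langle Mg,g\rangle^2\le\langle Sg,g\rangle\langle S'g,g\rangle\quad\forall g.$$

*Proof* Write $S=TT^*$ and $S'=TD^2T^*$ with $D$ positive and diagonal. Take $M=TDT^*$, and use $2D\preceq I+D^2$ and the Cauchy–Schwarz inequality. ∎

Let $\mathcal S$ be the set of positive definite self-adjoint operators $S$ on $\mathbb H$ for which $S-I$ has finite rank. On $\mathcal S$ define
$$\psi(S)=\operatorname{tr}(S-I)-\log\det S\ge0.$$

## 3 Algorithm for Nonmonotone $EP(f,C)$

In this section we assume (A1), (A3), and either (A2) or (A2′). We fix $R>0$ with $R\ge d(x^0,S_M)$, where $x^0$ is the initial point.

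**Algorithm 1**

**Step 0** Choose $x^0\in C$, $\beta>0$ and a nonincreasing sequence $\eta_s>0$. Put $\tau_s=2^{-s}\eta_s$, $C_0=C$, $J=\emptyset$ and $k=s=0$.

**Step 1** Find the optimal value $Q_k$ and a solution $(w^k,S_k)$ of
$$\begin{aligned}\min_{w\in C_k,\ S\in\mathcal S}\quad&\|w-x^0\|^2+\tau_s\psi(S)\\ \text{subject to}\quad&\langle g^j,w^j-w\rangle\ge\sqrt{\tau_s\langle Sg^j,g^j\rangle},\quad j\in J.\end{aligned}\tag{2}$$
If $Q_k>\|x^k-x^0\|^2+\eta_s$, increase $s$ by one, set $J=\emptyset$ and repeat Step 1.

**Step 2** Compute
$$y^k=\operatorname{argmin}\Big\{f(w^k,y)+\frac\beta2\|y-w^k\|^2:y\in C\Big\},\qquad r_k=\|w^k-y^k\|.$$
If $r_k=0$, stop.

**Step 3** (Armijo linesearch) Find the largest $t_k\in\{\frac12,\frac14,\dots\}$ such that $z^k=w^k+t_k(y^k-w^k)$ satisfies
$$f(z^k,y^k)\le-\beta r_k^2/4.\tag{3}$$

**Step 4** Take $g^k\in\partial_2f(z^k,z^k)$ and set
$$C_{k+1}=\{x\in C_k:\langle g^k,x-z^k\rangle\le0\},\qquad x^{k+1}=P_{C_{k+1}}(x^0).$$
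Add $k$ to $J$, increase $k$ by one and return to Step 1.

For $VI(F,C)$ we have $y^k=P_C(w^k-F(w^k)/\beta)$ and $g^k=F(z^k)$. We call this special case **Algorithm 2**.

**Remark 1** The constraints in (2) say that the ellipsoid $w+(\tau_sS)^{1/2}B$ lies in the half-spaces $\{x:\langle g^j,x-w^j\rangle\le0\}$, $j\in J$. If $J=\emptyset$, the solution is $(x^k,I)$, so Step 1 is repeated at most once. Taking $w^k=x^k$ at every iteration would give the method of [5], whose linesearch comes from [16].

The iterations that leave Step 1 with the same value of $s$ form *phase* $s$. From now on, $Q_k$, $w^k$ and $S_k$ denote the accepted values. We put
$$d_k=\langle g^k,w^k-z^k\rangle.$$
The optimality condition in Step 2 gives
$$f(w^k,y)\ge f(w^k,y^k)+\beta\langle w^k-y^k,y-y^k\rangle\quad\forall y\in C,\qquad f(w^k,y^k)\le-\beta r_k^2.\tag{4}$$
In particular, $w^k\in S_E$ if the algorithm stops.

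We first check that the algorithm is valid.

**Lemma 5** Every step is well defined, $S_M\subset C_k$, $\|x^k-x^0\|\le R$, and
$$d_k\ge t_k\beta r_k^2/4>0.\tag{5}$$

*Proof* We argue by induction. For $j<k$ we have $\langle g^j,w^j-x^k\rangle\ge d_j>0$. Hence (2) is feasible: take $w=x^k$ and $S$ small on $E=\operatorname{span}\{g^j:j\in J\}$.

Replace a feasible $S$ by its compression to $E$, extended by the identity on $E^\perp$. This preserves the constraints. By Fischer's determinant inequality, it does not increase $\psi$. Writing $S=X^2$ on $E$ with $X$ positive definite turns (2) into a convex program in $(w,X)$. Its objective tends to infinity when $(w,X)$ becomes unbounded or $X$ becomes singular, so the minimum is attained.

The linesearch terminates by (4) and Lemma 2(ii). The subgradient inequality and (3) give
$$d_k=\frac{t_k}{1-t_k}\langle g^k,z^k-y^k\rangle\ge-\frac{t_k}{1-t_k}f(z^k,y^k)\ge\frac{t_k\beta r_k^2}4.$$
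For $x^*\in S_M$ we have $\langle g^k,x^*-z^k\rangle\le f(z^k,x^*)\le0$. Thus $S_M\subset C_{k+1}$, so $x^{k+1}$ exists and lies within $R$ of $x^0$. ∎

The next proposition shows that each cut makes a fixed amount of progress, whatever the dimension.

**Proposition 1** If iterations $k$ and $k+1$ belong to phase $s$, then $Q_{k+1}\ge Q_k+\tau_s/6$.

*Proof* Write $\tau=\tau_s$, and let $(w,S)$ and $(w',S')$ be the two solutions. Put $u=(w-w')/\sqrt\tau$. We compute with matrices on a finite-dimensional subspace containing $u,g^0,\dots,g^k$ and the ranges of $S-I$ and $S'-I$. With $M$ from Lemma 4, define
$$w''=\frac{w+w'}2,\qquad Y=\frac{S+S'-2M+u\otimes u}8\succeq0,\qquad S''=M+Y,$$
and extend $S''$ by the identity.

We claim that $(w'',S'')$ is feasible at iteration $k$. Clearly $w''\in C_k$. For a constraint $j$ of that iteration, let
$$a=\langle g^j,w^j-w\rangle/\sqrt\tau,\qquad a'=\langle g^j,w^j-w'\rangle/\sqrt\tau.$$
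Both numbers are nonnegative, and $\langle g^j,u\rangle=a'-a$. Feasibility of the two solutions and Lemma 4 give
$$\langle S''g^j,g^j\rangle\le\frac34aa'+\frac{a^2+a'^2+(a-a')^2}8=\Big(\frac{a+a'}2\Big)^2,$$
which proves the claim.

Next we estimate the objective. We have
$$\|w''-x^0\|^2=\frac{\|w-x^0\|^2+\|w'-x^0\|^2}2-\frac{\tau\|u\|^2}4,\qquad\operatorname{tr}S''\le\frac{\operatorname{tr}S+\operatorname{tr}S'}2+\frac{\|u\|^2}8.$$
Let $g=g^k\neq0$. The new constraint at iteration $k+1$ implies $\langle g,u\rangle^2\ge\langle S'g,g\rangle$. Therefore
$$8\langle Yg,g\rangle\ge\langle Sg,g\rangle+2\langle S'g,g\rangle-2\langle Mg,g\rangle\ge(2\sqrt2-2)\langle Mg,g\rangle.$$
So the positive semidefinite matrix $M^{-1/2}YM^{-1/2}$ has an eigenvalue at least $0.1$. It follows that $\det S''\ge1.1\sqrt{\det S\det S'}$. Together these estimates yield
$$Q_k\le\tfrac12(Q_k+Q_{k+1})-\tau\log1.1,$$
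and $2\log1.1>1/6$. ∎

**Proposition 2** Let $\rho=4\sqrt{R^2+\eta_0}$.

(i) Phase $s$ has at most $7(R^2+\eta_s)/\tau_s$ iterations.

(ii) If phase $s+1$ is reached and $g^j/d_j\in V$ for all $j$ in phase $s$, then $2^s\le1+\Phi(\rho V)$.

*Proof* (i) During the phase, $0\le Q_k\le R^2+\eta_s$. By Proposition 1 its length is at most $1+6(R^2+\eta_s)/\tau_s$, and $\tau_s\le\eta_s$.

(ii) Consider the rejected program (2) that ends the phase. Here $J$ consists of all $n$ iterations of the phase. Put $v_j=g^j/d_j$, let $G$ be the Gram matrix of these vectors, and set
$$S=\Big(I+\tau_s\sum_{j\in J}v_j\otimes v_j\Big)^{-1}.$$
Since $S\preceq(I+\tau_sv_j\otimes v_j)^{-1}$, we have $\tau_s\langle Sv_j,v_j\rangle\le1$. Also $\langle v_j,w^j-x^k\rangle\ge1$. Hence $(x^k,S)$ is feasible.

As $S\preceq I$, we have $\psi(S)\le\log\det(I+\tau_sG)$. Rejection therefore implies
$$2^s=\eta_s/\tau_s<\log\det(I+\tau_sG).$$
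By (i), $\tau_s\le\rho^2/(2n)$. Apply Lemma 3(iv) to the vectors $\rho v_j$. ∎

We now prove convergence. The Cauchy estimate is the usual one for shrinking projection methods, and the treatment of the linesearch follows [5].

**Theorem 1** If Algorithm 1 does not stop, then $\{x^k\}$ converges strongly to a solution of $EP(f,C)$, and $\{w^k\},\{y^k\},\{z^k\}$ are bounded. If $\eta_s\to0$, then $\{w^k\}$ converges strongly to the same solution.

*Proof* By Lemma 1, for $l\ge k$,
$$\|x^l-x^k\|^2\le\|x^l-x^0\|^2-\|x^k-x^0\|^2.$$
The distances to $x^0$ are nondecreasing and bounded, so $x^k\to\bar x\in C$. In phase $s$ the same lemma gives
$$\|w^k-x^k\|^2\le Q_k-\|x^k-x^0\|^2\le\eta_s.$$
All phases are finite. Thus $\{w^k\}$ is bounded, and it tends to $\bar x$ if $\eta_s\to0$. By (4), $\beta r_k\le\|\xi\|$ for every $\xi\in\partial_2f(w^k,w^k)$. Lemma 2 now shows that $\{y^k\}$, $\{z^k\}$ and $\{g^k\}$ are bounded.

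Restrict $k$ to the first iterations of the phases, where $w^k=x^k$. By (5),
$$t_k\beta r_k^2/4\le d_k\le\langle g^k,x^k-x^{k+1}\rangle\to0.$$
Suppose that $r_k$ is bounded away from zero along a subsequence. There $t_k\to0$, so eventually $\tilde z^k=w^k+2t_k(y^k-w^k)$ fails the test (3). With (4) this gives
$$f(\tilde z^k,y^k)-f(w^k,y^k)>3\beta r_k^2/4,$$
contrary to Lemma 2(ii). Hence $r_k\to0$.

By Lemma 2(ii) again, $f(w^k,y^k)\to0$ and $f(w^k,y)\to f(\bar x,y)$ for each $y\in C$. Passing to the limit in (4) gives $\bar x\in S_E$. ∎

**Theorem 2** Let $V$ be bounded, and suppose that $g^k/d_k\in V$ for all $k<N$. With $\rho$ as in Proposition 2,
$$N\le28\Big(1+\frac{R^2}{\eta_{\bar s}}\Big)\big(1+\Phi(\rho V)\big),\qquad\bar s=\big\lfloor1+\log_2(1+\Phi(\rho V))\big\rfloor.$$
In particular, if $\eta_s\equiv R^2$, then $N\le56(1+\Phi(6RV))$.

*Proof* Let iteration $N-1$ belong to phase $s$. Then $2^{s-1}\le1+\Phi(\rho V)$, trivially if $s=0$ and by Proposition 2(ii) otherwise. So $s\le\bar s$. By Proposition 2(i),
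$$N\le\sum_{i\le s}7(1+R^2/\eta_i)2^i\le14(1+R^2/\eta_{\bar s})2^s.\qquad∎$$

Thus convergence of $\{w^k\}$ costs only an arbitrarily slowly growing factor. From now on we take $\eta_s\equiv R^2$.

Let $N(\varepsilon)$ be the first index $k$ at which the residual $\beta r_k$ is at most $\varepsilon$. For $VI(F,\mathbb H)$ this residual equals $\|F(w^k)\|$. Let $K$ be any convex set containing $0$ and all the $g^k$. Under (A2), Lemma 2 and Theorem 1 show that $K$ can be chosen compact.

**Theorem 3** (i) Let $\omega$ be a modulus such that $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for $x,x',y$ in the convex hull of the points $w^k,y^k$. Then
$$N(\varepsilon)\le56\Big(1+\Phi\Big(\frac{24R}{\varepsilon h}K\Big)\Big),\tag{6}$$
where $h=\frac12\min\{\varepsilon/\beta,\ \omega^{-1}(3\varepsilon^2/(4\beta))\}$.

(ii) Under (A2′), Algorithm 2 satisfies (6) with $h=\frac12\min\{\varepsilon/\beta,\ \omega^{-1}(\varepsilon/2)\}$.

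(iii) Under (A2′) with $C=\mathbb H$, and with $h$ as in (ii),
$$N(\varepsilon)\le56\Big(1+\Phi\Big(\frac{36R}{\varepsilon h}K_\varepsilon\Big)\Big).$$

*Proof* Let $k<N(\varepsilon)$, so that $\beta r_k>\varepsilon$. Consider $z=w^k+t(y^k-w^k)$ with $0<t\le1/2$. In case (i), by (4), the point $z$ passes (3) whenever $\omega(tr_k)\le3\beta r_k^2/4$. In case (ii),
$$f(z,y^k)=(1-t)\langle F(z),y^k-w^k\rangle\le(1-t)\big(-\beta r_k^2+\omega(tr_k)r_k\big),$$
so $z$ passes whenever $\omega(tr_k)\le\beta r_k/2$.

Either $t_k=1/2$ or the step $2t_k$ was rejected. In both cases $\ell_k:=t_kr_k\ge h$. By (5),
$$d_k\ge\ell_k\beta r_k/4\ge\varepsilon h/4.$$
Hence $g^k/d_k\in\frac4{\varepsilon h}K$, and Theorem 2 gives (i) and (ii).

In case (iii) we also have $\|g^k\|\le\beta r_k+\omega(\ell_k)$. By concavity, $\omega(\ell_k)/\ell_k\le\omega(h)/h\le\varepsilon/(2h)$. Therefore
$$\frac{\|g^k\|}{d_k}\le\frac4{\ell_k}+\frac{4\omega(\ell_k)}{\ell_k\varepsilon}\le\frac6h.$$
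Thus $g^k/d_k\in\frac6{\varepsilon h}K_\varepsilon$, and Theorem 2 applies again. ∎

**Corollary 1** In Theorem 3(i) or (ii), let $\omega(t)=ct^\nu$ with $0<\nu\le1$, and let $K\subset T(B)$ for a compact operator $T$. If $T$ has rank $d$, then $N(\varepsilon)=O(d\log(1/\varepsilon))$. If its singular values decay geometrically, then $N(\varepsilon)=O(\log^2(1/\varepsilon))$.

*Proof* The number $1/(\varepsilon h)$ is polynomially bounded in $1/\varepsilon$. Apply Lemma 3(ii). ∎

## 4 Optimality of Algorithm 2

Let $K\subset\mathbb H$ be nonempty, convex and symmetric about $0$. Let $\mathcal F(K,\omega,R)$ be the class of maps $F:\mathbb H\to K$ with modulus $\omega$ for which some $x^*\in RB$ satisfies
$$\langle F(x),x-x^*\rangle\ge0,\quad\forall x\in\mathbb H.$$

Consider randomized methods that evaluate $F$ at no more than $N$ adaptively chosen points. Such a method *succeeds* if one of these points satisfies $\|F(x)\|\le\varepsilon$. Let $\operatorname{Comp}(\varepsilon)$ be the least $N$ for which some method succeeds with probability at least $1/2$ on every $F\in\mathcal F(K,\omega,R)$. The method may depend on $K,\omega,R,\varepsilon$, and its other computations are unrestricted.

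**Theorem 4** Let $\Psi$ be given by (1).

(i) $\operatorname{Comp}(\varepsilon)\le113\,(1+\Psi(\varepsilon/144))$. This bound is achieved by a deterministic method that does not know $K$.

(ii) There is an absolute constant $A$ with the following property. If $K$ contains the ball of radius $A\varepsilon$ of a subspace of dimension $m\ge2$, then
$$\operatorname{Comp}(\varepsilon)\ge A^{-1}\min\{\Psi(A\varepsilon),\ 2^{m/A}\}.$$
This remains true if the class is restricted to operators whose bifunctions satisfy (A2).

The hard operators in (ii) have two parts. One part stays away from zero unless a Brouwer problem is solved. The other points away from a hidden point strongly enough to restore the Minty condition.

For the first part we use Rubinstein's query lower bound for fixed points in the Euclidean norm.

**Lemma 6** ([17]; see also [18, Sect. 1.4]) There are absolute constants $\lambda\ge1$ and $\gamma\in(0,1)$ with the following property. Let $D=[0,n^{-1/2}]^n$ carry the Euclidean norm. Suppose that a randomized method evaluates an unknown $\lambda$-Lipschitz map $\Theta:D\to D$ at no more than $N$ points. If, for every such $\Theta$, one of these points satisfies $\|x-\Theta(x)\|\le\gamma$ with probability at least $2/3$, then $N\ge\gamma2^{\gamma n}$.

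For the second part we prove a version of Kirszbraun's theorem that preserves a Minty inequality. It builds on the minimax proof of that theorem [19].

**Lemma 7** Let $W\subset B$ be compact and convex, let $Z\subset\mathbb H$ be nonempty and bounded, and put
$$q_Z(b,x)=\inf_{z\in Z}\langle b,x-z\rangle-\|b\|^2.$$
Let $X\subset X'\subset\mathbb H$ and $\Lambda\in\mathbb R$. Suppose that:

- $b:X\to W$ is nonexpansive, and $q_Z(b(x),x)\ge\Lambda$ on $X$;
- for each $x\in X'\setminus X$ there is $u\in W$ with $q_Z(u,x)\ge\Lambda+4$.

Then $b$ extends to a nonexpansive map $X'\to W$ with $q_Z(b(x),x)\ge\Lambda$ on $X'$.

*Proof* By Zorn's lemma it suffices to add one point $x$. The function $q_Z(\cdot,x)$ is concave and continuous, so
$$W_x=\{v\in W:q_Z(v,x)\ge\Lambda\}$$
is compact and convex. It contains $u$. By compactness it suffices to satisfy finitely many constraints $\|v-b_i\|\le\|x-x_i\|$, where $x_i\in X$ and $b_i=b(x_i)$. By the minimax theorem, it suffices to find, for each probability vector $\mu$, a point $v\in W_x$ with
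$$\sum_i\mu_i\big(\|v-b_i\|^2-\|x-x_i\|^2\big)\le0.\tag{7}$$

Let $\bar b,\bar x$ be the $\mu$-means, and define $\alpha,\xi\ge0$ by
$$\alpha^2=\sum_i\mu_i\|b_i-\bar b\|^2,\qquad\xi^2=\sum_i\mu_i\|x_i-\bar x\|^2.$$
Then $\alpha\le1$. Also $\alpha\le\xi$, because $\alpha^2=\frac12\sum_{i,j}\mu_i\mu_j\|b_i-b_j\|^2$ and $b$ is nonexpansive. Put
$$\kappa=\big(\|x-\bar x\|^2+\xi^2-\alpha^2\big)^{1/2}.$$
Inequality (7) is equivalent to $\|v-\bar b\|\le\kappa$.

For $z\in Z$ we have the identity
$$\langle\bar b,x-z\rangle-\|\bar b\|^2=\sum_i\mu_i\big(\langle b_i,x_i-z\rangle-\|b_i\|^2\big)+\alpha^2-\sum_i\mu_i\langle b_i-\bar b,x_i-\bar x\rangle+\langle\bar b,x-\bar x\rangle.$$
The first sum is at least $\Lambda$. The second is at most $\alpha\xi\le\alpha(\alpha+\kappa)\le\alpha^2+\kappa$. The last term is at least $-\kappa$. Thus $q_Z(\bar b,x)\ge\Lambda-2\kappa$.

Take $\theta=\min\{1,\kappa/2\}$ and $v=(1-\theta)\bar b+\theta u$. Then $\|v-\bar b\|\le2\theta\le\kappa$, and
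$$q_Z(v,x)\ge\Lambda-2\kappa(1-\theta)+4\theta\ge\Lambda.\qquad∎$$

*Proof of Theorem 4* We use two elementary facts. First, the sets $K_\varepsilon/\varepsilon=(K/\varepsilon)\cap B$ shrink as $\varepsilon$ grows. Second, $\omega^{-1}(ct)\ge c\,\omega^{-1}(t)$ for $c\ge1$, by convexity.

(i) Run Algorithm 2 from $x^0=0$ with $\beta\le\varepsilon/\omega^{-1}(\varepsilon/2)$. Then $h=\frac12\omega^{-1}(\varepsilon/2)$ in Theorem 3(iii), and the two facts give
$$N(\varepsilon)\le56(1+\Psi(\varepsilon/144)).$$
As long as $\|F(w^k)\|>\varepsilon$, the step $t_k=h/r_k$ is at most $1/2$ and satisfies (3). The counting argument uses only these properties and $t_kr_k\ge h$. We may therefore take this step without searching, and $2N(\varepsilon)+1$ evaluations suffice.

(ii) With $\lambda,\gamma$ from Lemma 6, set
$$\Lambda=12\lambda/\gamma,\quad\Delta=\Lambda+6,\quad A=8\Delta(\Lambda+1),\quad h=\omega^{-1}((\Lambda+1)\varepsilon),\quad\varrho=R/h.$$
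Let $V=\frac{\varrho}{8\Delta\varepsilon}K_\varepsilon$. The two facts give $\Phi(V)\ge\Psi(A\varepsilon)$. We may assume that $\Phi(V)>0$.

Choose orthogonal subspaces $E_0,E_1$, each of dimension $\lfloor m/2\rfloor$, inside the given subspace. Since $E_0\subset E_1^\perp$, Lemma 3(iii) gives
$$\Phi(V)\le\Phi(2P_{E_1^\perp}V)+\Phi(2P_{E_0^\perp}V).$$
Exchanging the subspaces if necessary, we have $\Phi(2PV)\ge\Phi(V)/2$ for $P=P_{E_0^\perp}$.

*Step 1: the Brouwer part.* Place the cube $D$ of Lemma 6 in $E_0\cap B$, with dimension $\lfloor m/2\rfloor$. For a $\lambda$-Lipschitz map $\Theta:D\to D$, define
$$a(x)=\frac4\gamma\big(P_{2B}(\hat x)-\Theta(P_D\hat x)\big)\in E_0,\qquad\hat x=P_{E_0}x.$$
This map is $\Lambda$-Lipschitz and bounded by $\Lambda$. Moreover,
$$\langle a(x),x\rangle\ge\frac4\gamma\|\hat x\|\big(\min\{\|\hat x\|,2\}-1\big)\ge-\Lambda.\tag{8}$$
If $\|a(x)\|\le3$, then $\|P_{2B}\hat x\|<2$, so $P_{2B}\hat x=\hat x$. Since $P_D$ is nonexpansive, we obtain
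$$\|a(x)\|\le3\quad\Longrightarrow\quad\|P_D\hat x-\Theta(P_D\hat x)\|\le\gamma.\tag{9}$$

*Step 2: the hidden point.* We use a bisection construction in the manner of [20]. Choose $v_1,\dots,v_n\in K_\varepsilon/\varepsilon$ with $Pv_1,\dots,Pv_n$ linearly independent. Apply the Gram–Schmidt process to the $Pv_i$. This gives orthonormal vectors $e_i\in E_0^\perp$ with $p_i=\langle v_i,e_i\rangle>0$ and $\langle v_i,e_l\rangle=0$ for $l>i$.

Start from the box
$$\Big\{\sum_i\zeta_ie_i:|\zeta_i|\le\varrho/\sqrt n\Big\}\subset\varrho B$$
and treat $i=1,\dots,n$ in turn. Once $\zeta_1,\dots,\zeta_{i-1}$ are fixed, $\langle v_i,z\rangle$ depends only on $\zeta_i$ and ranges over an interval of length $2\varrho p_i/\sqrt n$. While the current interval has length at least $4\Delta$, use a new bit to retain either its lowest or its highest quarter. These two quarters are at least $2\Delta$ apart. When the length falls below $4\Delta$, fix $\zeta_i$ at the midpoint of its remaining range.

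The total number $L$ of bits does not depend on their values. Using $n^n\le4^nn!$, we find
$$L\ge\sum_i\log_4\frac{\varrho p_i}{2\Delta\sqrt n}\ge\frac1{\log16}\log\frac{\Gamma\big(\frac\varrho{4\Delta}Pv_1,\dots,\frac\varrho{4\Delta}Pv_n\big)}{n!}.$$
Since $\log16<3$, the vectors $v_i$ can be chosen so that
$$L\ge\Phi(2PV)/3\ge\Psi(A\varepsilon)/6.\tag{10}$$

For $\sigma\in\{0,1\}^L$, let $z^\sigma$ be the final point. At the $j$th bit, let $u_j\in\{v_1,\dots,v_n\}$ be the vector in use, $I_j$ the retained quarter, and $Z_j$ the remaining box. Then
$$Z_1\supset\dots\supset Z_L\ni z^\sigma,\qquad\langle u_j,z\rangle\in I_j\quad\forall z\in Z_j.$$
Both $I_j$ and $Z_j$ depend only on $\sigma_1,\dots,\sigma_j$.

*Step 3: the operator.* Put $E=E_0+\operatorname{span}\{v_i\}$ and $W=\operatorname{conv}\{\pm v_i\}$. For $x\in E$ let $\delta_j(x)=d(\langle u_j,x\rangle,I_j)$, and define
$$U_0=\emptyset,\qquad U_j=\Big\{x\in E:\max_{i\le j}\delta_i(x)\ge\Delta-1\Big\}.$$
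For $x\in U_j\setminus U_{j-1}$, one of the vectors $u=\pm u_j$ satisfies $q_{Z_j}(u,x)\ge\Delta-2=\Lambda+4$. Also, $q_{Z_j}$ is nondecreasing in $j$.

We can therefore apply Lemma 7 successively for $j=1,\dots,L$, fixing one extension for each string $\sigma_1,\dots,\sigma_j$. We obtain a nonexpansive map $b:U_L\to W$ whose restriction to $U_j$ depends only on the first $j$ bits, and which satisfies
$$\langle b(x),x-z^\sigma\rangle\ge\Lambda,\quad\forall x\in U_L.\tag{11}$$

The function
$$\chi(x)=\min\Big\{1,\big(\max_j\delta_j(x)-\Delta+1\big)_+\Big\}$$
is $1$-Lipschitz and vanishes outside $U_L$. Let $G=\chi\,(a+b)$ on $U_L$ and $G=0$ on $E\setminus U_L$. Then $G$ is bounded by $\Lambda+1$ and is $2(\Lambda+1)$-Lipschitz. Since $z^\sigma\perp E_0$, inequalities (8) and (11) give $\langle G(x),x-z^\sigma\rangle\ge0$ on $E$.

Define
$$F(x)=\frac\varepsilon2\,G(P_Ex/h).$$
Its values lie in $K$, because $\varepsilon a$ and $\varepsilon b$ take values in $K$. The point $hz^\sigma\in RB$ is a Minty solution. By concavity of $\omega$,
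$$\|F(x)-F(x')\|\le\omega(h)\min\{1,\|x-x'\|/h\}\le\omega(\|x-x'\|).$$
Thus $F\in\mathcal F(K,\omega,R)$. Since $E$ is finite-dimensional, (A2) holds as well.

*Step 4: counting evaluations.* Take a method with $N$ evaluations that succeeds with probability at least $1/2$ on each of these operators. Fix $\Theta$ and choose $\sigma$ uniformly at random. We identify an evaluation point $x$ with $P_Ex/h$.

Reveal the bits of $\sigma$ only as they are needed. At an evaluation point $x$, reveal nothing if $\delta_j(x)\ge\Delta$ for an index $j$ already revealed. Otherwise reveal further bits in order, until this inequality holds or the bits run out. If it holds, then $\chi(x)=1$ and $x\in U_j$. The answer is then determined by $\Theta$ and the revealed bits, so the remaining bits stay independent and uniform.

The two candidates for $I_j$ are at least $2\Delta$ apart. Hence each new bit ends the search with conditional probability at least $1/2$, and at most $2N$ bits are revealed in expectation. A point with $\chi(x)<1$ forces all $L$ bits to be revealed. By Markov's inequality, the method meets such a point with probability at most $2N/L$.

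Suppose that $N\le L/8$. Then, with probability at least $1/4$, the method meets a point with $\chi(x)=1$ and $\|G(x)\|\le2$. At this point $\|a(x)\|\le3$, so (9) yields an approximate fixed point of $\Theta$.

This holds for every $\Theta$. After drawing $\sigma$, one can simulate each evaluation of $F$ by one evaluation of $\Theta$, at $P_D\hat x$. Four independent runs succeed with probability at least $1-(3/4)^4>2/3$. By Lemma 6, $4N\ge\gamma2^{\gamma\lfloor m/2\rfloor}$. In all cases, by (10),
$$N\ge\min\Big\{\frac{\Psi(A\varepsilon)}{48},\ \frac\gamma4\,2^{\gamma m/3}\Big\}.$$
Since $A\ge\max\{48,4/\gamma\}$, this proves (ii). ∎

**Remark 2** A restriction such as the term $2^{m/A}$ is necessary. Let $\dim\mathbb H=\infty$, $\omega(t)=t$, $R=1$ and $K=[-e,e]+\frac\varepsilon2B$ for a unit vector $e$. Then $\Psi(A\varepsilon)$ is of order $\varepsilon^{-2}$. On the other hand, the Minty condition shows that $\phi(t)=\langle F(te),e\rangle$ satisfies $\phi(2)\ge-\varepsilon/2$ and $\phi(-2)\le\varepsilon/2$. Bisection finds $t$ with $|\phi(t)|\le\varepsilon/2$, and hence $\|F(te)\|\le\varepsilon$, in $O(\log(1/\varepsilon))$ evaluations.

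## 5 Examples

**Example 1** Let $K=T(B)$ be a compact ellipsoid with semi-axes $s_i$. Take $R=1$ and $\omega(t)=t^\nu$ with $0<\nu\le1$. The set $K_\varepsilon$ contains the ellipsoid with semi-axes $\min\{s_i,\varepsilon\}$ and lies in $\sqrt2$ times that ellipsoid. By Lemma 3(ii), $\Psi(\varepsilon)$ lies between the values at $c=1$ and $c=2$ of
$$\sum_i\log_+\frac{c\,\min\{s_i,\varepsilon\}^2}{i\,\varepsilon^{2+2/\nu}}.$$
In Theorem 4 we may take $m=\#\{i:s_i\ge A\varepsilon\}$. In each case below, $2^{m/A}$ dominates the sum as $\varepsilon\to0$. We obtain the following exact orders, with constants depending on $\alpha$ and $\nu$.

| Semi-axes $s_i$ | $\operatorname{Comp}(\varepsilon)$ |
|---|---|
| $i^{-\alpha}$, $0<\alpha\le\nu/2$ | $\varepsilon^{-2/\nu}$ |
| $i^{-\alpha}$, $\alpha>\nu/2$ | $\varepsilon^{-(2+2/\nu)/(2\alpha+1)}$ |
| $e^{-i}$ | $\log^2(1/\varepsilon)$ |

Thus polynomial decay improves on the extragradient bound exactly when $\alpha>\nu/2$. By Theorem 3(ii), the orders in the last two rows also bound $N(\varepsilon)$ for every feasible set $C$.

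**Example 2** Let $T$ be an integral operator on $L^2(0,1)$ with a square-integrable kernel, and let $b=Tx^*$ for some $x^*\in C$. Fitting the equation $Tx=b$ with the Cauchy loss leads to $VI(F,C)$ with
$$F(x)=T^*\phi(Tx-b),\qquad\phi(u)=\frac u{1+u^2}.$$
This operator is Lipschitz and in general not monotone. Since $u\phi(u)\ge0$, we have $x^*\in S_M$. Also $F(C)\subset T^*(B)$. If the kernel is analytic near $[0,1]^2$, polynomial approximation shows that the singular values decay geometrically. By Corollary 1, Algorithm 2 solves this infinite-dimensional problem in $O(\log^2(1/\varepsilon))$ iterations.

**Example 3** Consider a Nash–Cournot electricity market as in [5], with $n^c$ companies, a box $C$ and a convex cost $c$. We allow a general price function $p$ with Hölder continuous derivative. Let $q^i$ be the indicator vector of the units of company $i$, and let $X=\sum_jx_j$. The first-order equilibrium conditions form $EP(f,C)$ with
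$$f(x,y)=\langle F(x),y-x\rangle+c(y)-c(x),\qquad F(x)=-\sum_{i=1}^{n^c}\big(p(X)+p'(X)\langle q^i,x\rangle\big)q^i.$$
This problem is equivalent to the variational inequality for $(x,t)\mapsto(F(x),1)$ on $\{(x,t):x\in C,\ t\ge c(x)\}$. A point $x^*\in S_M$ becomes the Minty solution $(x^*,c(x^*))$.

The new operator takes values in a subspace of dimension $n^c+1$. Hence, whenever $S_M\ne\emptyset$, Algorithm 2 needs $O(n^c\log(1/\varepsilon))$ iterations on the reformulated problem. The number of generating units enters only inside the logarithm.

**Example 4** The method of [5] does not share these bounds, even on the line. Take $C=[0,1]$, $F(x)=(x-1)^3$, $x^0=0$ and $\beta=2$. That method gives $x^{k+1}=z^k\le y^k$, so $e_k=1-x^k$ satisfies $e_{k+1}\ge e_k-e_k^3/2$. Hence $e_{k+1}^{-2}\le e_k^{-2}+3$, and the residual $e_k^3$ is at least $(1+3k)^{-3/2}$. It needs at least of order $\varepsilon^{-2/3}$ iterations, whereas Algorithm 2 needs $O(\log(1/\varepsilon))$.

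## 6 Conclusion

Cutting at the centre of an inscribed ellipsoid preserves the strong convergence of the linesearch projection method and exploits the compactness that joint weak continuity provides. For unconstrained variational inequalities with a Minty solution, the resulting bound is optimal among all randomized methods, for every modulus and every range meeting the condition of Theorem 4(ii). For general bifunctions we have proved upper bounds only. All estimates count iterations or evaluations, with the convex subproblems solved exactly. We have not studied the arithmetic cost of (2).
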